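# A Counterexample to the Convergence Theorem of Lasdon, Mitter, and Waren for the Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem of Lasdon, Mitter, and Waren concerns the Fletcher–Reeves method with exact line minimization, applied to an objective that is bounded below and has bounded second derivative. It asserts that, if the iterates have a cluster point, then the gradients tend to zero and the cluster point is stationary. This paper shows that both assertions are false, so the theorem has no proof at full strength. The counterexample is an infinitely differentiable nonconvex function of two variables with compact level sets. Every step goes to the unique global minimizer on its search line. The example can also be posed as an optimal control problem with a linear system.**

**Short proofs are given of what remains true. Under the original assumptions, the objective values converge to the value at the cluster point, and a subsequence of the gradients tends to zero. The full conclusion holds if, in addition, the iterates converge, or if the objective is convex and either the iterates are bounded or the space is finite dimensional.**

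## I. Introduction

This paper examines the convergence theorem with which Lasdon, Mitter, and Waren [1, Theorem 3] supported their extension of the Fletcher–Reeves method [2] to optimal control. The aim was a simpler proof of that theorem at full strength. That aim cannot be met, because the theorem is false. A counterexample and a corrected statement are given instead.

The accepted convergence result for the method is weaker than the one in [1]. It says that the gradient norms have lower limit zero. For exact line searches it is due to Zoutendijk [3] (see also Powell [4]), and Al-Baali [5] extended it to inexact searches. A recent survey [6] states it in the same form. For strongly convex objectives, explicit rates are available [7]. These results do not decide whether, in general, the lower limit can be replaced by a limit.

For related methods, failure is well documented. Powell [4] constructed cycling examples for the Polak–Ribière method. Dai [8] gave a six-point cycle for the BFGS method, and Mascarenhas [9] gave an octagonal one with global line minimization. Diao [10] gives further examples and reviews this work. The plan of prescribing a symmetric orbit and then fitting an objective to it is borrowed from these papers. In their examples, however, the gradients stay away from zero, which Zoutendijk's result forbids for the Fletcher–Reeves method. In the example below, the gradients are alternately small and large. No earlier example of this behavior for the Fletcher–Reeves method is known to the author.

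Section II states the claim of [1] and locates the error in its proof. Section III proves the part that survives. It consists of Zoutendijk's argument and routine consequences, and is not claimed to be new or simpler than that argument. The main result is the counterexample of Section IV, which is put in optimal control form in Section V. No result of the cited papers is used in the proofs.

## II. Conjugate Gradient Algorithm

### A. Problem Formulation

Let $J$ be a Fréchet differentiable function on a real Hilbert space $H$, with gradient $g$. Let $u_k$ be the iterates defined below, and write $g_k=g(u_k)$. The assumptions of [1, Theorem 3] are:

1) $\inf J>-\infty$;
2) $J$ and $g$ are continuous;
3) the second derivative exists, and $|D^2J(u,h,h)|\le m\|h\|^2$ for some $m>0$ and all $u,h$;
4) a subsequence of $\{u_k\}$ converges to a point $u^*$.

The conclusions claimed are

$$\lim_{k\to\infty}J(u_k)=J(u^*) \tag{1}$$

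and

$$\lim_{k\to\infty}g_k=g(u^*)=0. \tag{2}$$

### B. Algorithm

Starting from any $u_0$, with $s_0=-g_0$, the method sets

$$u_{k+1}=u_k+\alpha_ks_k,\qquad s_{k+1}=-g_{k+1}+\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\,s_k, \tag{3}$$

where $\alpha_k$ minimizes $J(u_k+\alpha s_k)$. Everything below holds whether $\alpha$ ranges over all real numbers or over $\alpha\ge0$. As in [1], the minimizers are supposed to exist. The method stops if some $g_k$ vanishes, so only runs with all $g_k\ne0$ are considered.

In terms of $d_k=s_k/\|g_k\|^2$, the point $u_{k+1}$ minimizes $J$ on the line through $u_k$ with direction $d_k$, and

$$d_0=-\frac{g_0}{\|g_0\|^2},\qquad d_{k+1}=d_k-\frac{g_{k+1}}{\|g_{k+1}\|^2}. \tag{4}$$

The error in [1] occurs between its equations (25) and (27). The first uses $\langle g_k,s_k\rangle=-\|g_k\|^2$. The second retains this identity after rescaling $s_k$ to have length $\|g_k\|$. The two conditions together force $s_k=-g_k$, which by (3) fails for every $k\ge1$.

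## III. Convergence

### Theorem 1

Under assumptions 1–3, for every $n\ge1$,

$$\min_{0\le k<n}\|g_k\|^2\le\frac{2m\,(J(u_0)-\inf J)}{1+\frac12+\cdots+\frac1n}. \tag{5}$$

In particular, $\liminf\|g_k\|=0$. If assumption 4 also holds, then (1) holds.

*Proof:* Line minimization gives $\langle g_{k+1},d_k\rangle=0$. Hence, by (4),

$$\langle g_k,d_k\rangle=-1,\qquad \|d_k\|^2=\sum_{j=0}^k\|g_j\|^{-2}.$$

Taylor's formula gives

$$J(u+h)\le J(u)+\langle g(u),h\rangle+\tfrac12m\|h\|^2. \tag{6}$$

Let $\gamma$ denote the left side of (5). The trial step $h=d_k/(m\|d_k\|^2)$ shows that, for $k<n$,

$$J(u_k)-J(u_{k+1})\ge\frac1{2m\|d_k\|^2}\ge\frac{\gamma}{2m(k+1)}.$$

Summation gives (5). Under assumption 4, the decreasing sequence $J(u_k)$ has a subsequence tending to $J(u^*)$, which gives (1). ∎

Conclusion (2) can be recovered at the cost of a further hypothesis.

### Theorem 2

Under assumptions 1–4, conclusion (2) holds in each of the following cases:

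a) the whole sequence $\{u_k\}$ converges;

b) $J$ is convex and $\{u_k\}$ is bounded;

c) $J$ is convex and $H$ is finite dimensional.

In cases b and c, the point $u^*$ minimizes $J$.

*Proof:* In case a, $g_k\to g(u^*)$ by continuity, and this limit is zero by Theorem 1.

In case b, convexity gives $J(u_k)-J(z)\le\|g_k\|\,\|u_k-z\|$ for every $z$. Theorem 1 then gives $J(u^*)\le J(z)$, so $u^*$ is a minimizer and $g(u^*)=0$. Taking $h=-g_k/m$ in (6) yields

$$\|g_k\|^2\le2m\,(J(u_k)-J(u^*))\to0.$$

In case c, it suffices to show that the iterates are bounded. Otherwise $\|u_k\|\to\infty$ and $u_k/\|u_k\|\to e$ along some subsequence, where $\|e\|=1$. For $k\ge j$,

$$\langle g_j,u_k-u_j\rangle\le J(u_k)-J(u_j)\le0.$$

Dividing by $\|u_k\|$ and passing to the limit gives $\langle g_j,e\rangle\le0$ for every $j$. By (4), $\langle d_k,e\rangle\ge0$ for every $k$. Convexity and strict descent imply $\alpha_k>0$, so $\langle u_k,e\rangle$ is nondecreasing. It tends to infinity along the subsequence, and hence along the whole sequence. This contradicts assumption 4. ∎

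If $D^2J(u,h,h)\ge M\|h\|^2$ with $M>0$, then $J$ is convex with bounded level sets, and case b applies. Thus Theorem 4 of [1], which was deduced there from (2), remains true.

## IV. Nonconvex Case

### Theorem 3

There are a function $J\in C^\infty(\mathbb R^2)$ and a starting point $u_0$ with the following properties:

1) outside a compact set, $J(z)=1+\frac12\|z-c\|^2$ for a fixed point $c$;
2) the method (3) never stops, and on each search line $J$ has a unique global minimizer, reached with $\alpha_k>0$;
3) $\|g_{2j}\|\to0$ and $\|g_{2j+1}\|\to1$;
4) $u_{12j+1}\to0$, while $g(0)=(0,1)$.

Consequently, assumptions 1–4 of Section II hold with $u^*=0$, but the gradients do not converge and $u^*$ is not stationary.

The iterates will travel around a regular hexagon, stopping alternately near its vertices and near the midpoints of its sides. The length of $d_k$ will be of order $1/\varepsilon$, where $\varepsilon$ is roughly halved from one side to the next. By (4), a gradient of length about one at a midpoint hardly turns the direction. A gradient of order $\varepsilon$ at a vertex can turn it through about $60^\circ$.

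The proof occupies the rest of this section. Put $L=4\sqrt3$ and $v=(L,0)$. Let $R$ and $T$ be the counterclockwise rotations through $60^\circ$ about the origin and about $(0,12)$, respectively. Then $T$ has linear part $R$, and $T(-v)=v$. The hexagon has vertices $T^jv$ and midpoints $T^j0$. Its bottom side joins $-v$ to $v$.

### A. The Objective Near a Midpoint

For $\varepsilon$ near zero, let

$$P(x,y)=y+\tfrac12x^2,\qquad p_\varepsilon=(-3\varepsilon,\,30\varepsilon^2).$$

For $\varepsilon\neq0$, the directions of arrival at and departure from $p_\varepsilon$ will be

$$a_\varepsilon=\frac{(1,\;3\varepsilon)}{5\varepsilon(1+9\varepsilon^2)},\qquad b_\varepsilon=\frac{(1+15\varepsilon^2,\;-2\varepsilon)}{5\varepsilon(1+9\varepsilon^2)}.$$

Since $\nabla P(p_\varepsilon)=(-3\varepsilon,1)$, they obey the recursion (4):

$$b_\varepsilon=a_\varepsilon-\frac{\nabla P(p_\varepsilon)}{\|\nabla P(p_\varepsilon)\|^2}. \tag{7}$$

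The lines through $p_\varepsilon$ with these directions are

$$A_\varepsilon:\ y=30\varepsilon^2+3\varepsilon(x+3\varepsilon),\qquad B_\varepsilon:\ y=30\varepsilon^2-\mu(x+3\varepsilon), \tag{8}$$

where $\mu=2\varepsilon/(1+15\varepsilon^2)$. At $\varepsilon=0$, both equations describe the $x$ axis. For $\varepsilon>0$ one has $0<\mu<2\varepsilon$, and completing the square gives

$$P=\tfrac{69}2\varepsilon^2+\tfrac12(x+3\varepsilon)^2\quad\text{on }A_\varepsilon, \tag{9}$$

$$P\ge30\varepsilon^2-3\mu\varepsilon-\tfrac12\mu^2\ge22\varepsilon^2\quad\text{on }B_\varepsilon. \tag{10}$$

### B. The Objective Near a Vertex

Near $v$, the direction must change from $b_\varepsilon$ to $Ra_\varphi$, where $\varphi$ is the parameter for the next side. Line minimization requires this change to be orthogonal to $b_\varepsilon$. After multiplication by $\varphi\varepsilon^2$, that requirement reads

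$$\varepsilon\,\langle R(\varphi a_\varphi),\,\varepsilon b_\varepsilon\rangle=\varphi\,\|\varepsilon b_\varepsilon\|^2. \tag{11}$$

The vectors $\varepsilon a_\varepsilon$ and $\varepsilon b_\varepsilon$ extend smoothly to $\varepsilon=0$, with value $(1/5,0)$. The linearization of (11) at $\varepsilon=\varphi=0$ is therefore $\varepsilon/50=\varphi/25$. By the implicit function theorem, (11) has a smooth solution

$$\varphi(\varepsilon)=\tfrac12\varepsilon+O(\varepsilon^2).$$

Put $w_\varepsilon=b_\varepsilon-Ra_{\varphi(\varepsilon)}$. Then $\varepsilon w_\varepsilon$ extends smoothly to zero, with value $(1/5,0)-2R(1/5,0)=(0,-\sqrt3/5)$. Hence $G_\varepsilon=w_\varepsilon/\|w_\varepsilon\|^2$ also extends smoothly, and

$$G_\varepsilon=\bigl(0,\,-5\varepsilon/\sqrt3\bigr)+O(\varepsilon^2). \tag{12}$$

By construction, $G_\varepsilon$ is normal to $B_\varepsilon$, and for small $\varepsilon\ne0$,

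$$Ra_{\varphi(\varepsilon)}=b_\varepsilon-\frac{G_\varepsilon}{\|G_\varepsilon\|^2}. \tag{13}$$

The next lemma supplies a function having this gradient at the turning point.

### Lemma 1

There are an open disc $V$ of radius $r<1$ centered at $v$, a smooth function $Q$ on $V$, and a smooth curve $q_\varepsilon\in B_\varepsilon\cap TA_{\varphi(\varepsilon)}$ with $q_0=v$, such that for all small $\varepsilon>0$:

1) $\nabla Q(q_\varepsilon)=G_\varepsilon$ and $Q(q_\varepsilon)=20\varepsilon^2+O(\varepsilon^3)$;
2) $q_\varepsilon$ is the unique minimizer of $Q$ on $B_\varepsilon\cap V$;
3) $Q(x,y)\ge4(y/x)^2$ on $V$, and $Q(T(x,y))\ge6(y/x)^2$ on $T^{-1}V$.

*Proof:* The parameters of the two families of lines will serve as coordinates. Write $z=(x,y)$ and $T^{-1}z=(x',y')$. By (8), the conditions $z\in B_\varepsilon$ and $z\in TA_{\varphi(\varepsilon)}$, linearized at $z=v$ and $\varepsilon=0$, are $y=-2L\varepsilon$ and $y'=-\frac32L\varepsilon$. The implicit function theorem gives smooth functions $\xi,\eta$, vanishing at $v$, such that

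$$z\in B_\varepsilon\iff\xi(z)=\varepsilon,\qquad z\in TA_{\varphi(\varepsilon)}\iff\eta(z)=\varepsilon$$

for $z$ near $v$ and $\varepsilon$ near zero. Their linear parts at $v$ are

$$\xi_1=-\frac{y}{2L},\qquad \eta_1=-\frac{2y'}{3L}. \tag{14}$$

These are independent, since they vanish along two adjacent sides of the hexagon. Thus $(\xi,\eta)$ are smooth coordinates near $v$. Let $q_\varepsilon$ be the point where $\xi=\eta=\varepsilon$.

Both $G_\varepsilon$ and the nonzero vector $\nabla\xi(q_\varepsilon)$ are normal to $B_\varepsilon$. So $G_\varepsilon=f(\varepsilon)\nabla\xi(q_\varepsilon)$ for a smooth scalar function $f$. By (12) and (14), $f(\varepsilon)=40\varepsilon+O(\varepsilon^2)$. Define

$$Q=\int_0^\xi f(t)\,dt+60(\xi-\eta)^2. \tag{15}$$

The second term and its gradient vanish at $q_\varepsilon$, which gives property 1. On $B_\varepsilon$ the first term is constant, and the second vanishes only at $q_\varepsilon$. This gives property 2.

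The second-order Taylor polynomial of $Q$ at $v$ is

$$Q_2=20\xi_1^2+60(\xi_1-\eta_1)^2=15\eta_1^2+5(4\xi_1-3\eta_1)^2.$$

It is a positive definite form in $z-v$, so $Q/Q_2\to1$ as $z\to v$. By (14), its two expressions give

$$Q_2\ge5\,(y/L)^2,\qquad Q_2\ge\tfrac{20}3\,(y'/L)^2.$$

Also $x\to L$ and $x'\to-L$ as $z\to v$. Since $4<5$ and $6<20/3$, property 3 holds when $r$ is small enough. ∎

### C. Minimization Along the Whole Line

Let $U$ be the open disc of radius $r$ about the origin. The twelve discs $T^jU$, $T^jV$ $(0\le j<6)$ are disjoint. On their union $\Omega$, define a $T$-invariant function $W$ by

$$W(T^jz)=P(z)\quad(z\in U),\qquad W(T^jz)=Q(z)\quad(z\in V).$$

Nine of the discs have centers at height at least $6$. So, for small $\varepsilon>0$, the lines $A_\varepsilon$ and $B_\varepsilon$ meet only the remaining three, namely $T^{-1}V$, $U$, and $V$.

Within $T^{-1}V$ and $V$, (8) gives $y/x=3\varepsilon+O(\varepsilon^2)$ on $A_\varepsilon$ and $y/x=-2\varepsilon+O(\varepsilon^2)$ on $B_\varepsilon$, uniformly. Lemma 1, (9), and (10) now give the following values and bounds for the infimum of $W$ on each piece of each line, up to errors $O(\varepsilon^3)$.

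| Line | In $T^{-1}V$ | In $U$ | In $V$ |
|---|---|---|---|
| $A_\varepsilon$ | at least $54\varepsilon^2$ | $34.5\,\varepsilon^2$, attained only at $p_\varepsilon$ | at least $36\varepsilon^2$ |
| $B_\varepsilon$ | at least $24\varepsilon^2$ | at least $22\varepsilon^2$ | $20\varepsilon^2$, attained only at $q_\varepsilon$ |

Fix $\varepsilon_0>0$ so small that the preceding statements, and also the following ones, hold for $0<\varepsilon\le\varepsilon_0$:

1) $p_\varepsilon$ and $q_\varepsilon$ are the unique minimizers of $W$ on $A_\varepsilon\cap\Omega$ and $B_\varepsilon\cap\Omega$, respectively;
2) $W(p_\varepsilon)<1$ and $W(q_\varepsilon)<1$;
3) $\|p_\varepsilon\|<r/2$ and $\|q_\varepsilon-v\|<r/2$;
4) $0<\varphi(\varepsilon)<2\varepsilon/3$.

Let $u_0$ be the point of $A_{\varepsilon_0}$ with $x=-2$. It lies outside $\Omega$. Put

$$c=u_0+\frac{a_{\varepsilon_0}}{\|a_{\varepsilon_0}\|^2},\qquad E(z)=1+\tfrac12\|z-c\|^2.$$

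Choose a smooth function $\chi:\mathbb R^2\to[0,1]$, with compact support in $\Omega$, which equals one within distance $r/2$ of each of the twelve centers. The objective is

$$J=\chi W+(1-\chi)E, \tag{16}$$

where $\chi W$ is taken to be zero outside $\Omega$. This function is smooth and equals $E$ outside a compact set. It is therefore bounded below, with compact level sets and bounded second derivative.

For $0<\varepsilon\le\varepsilon_0$ and every $j$, its minimizers on the rotated lines are unique, and

$$\operatorname*{arg\,min}_{T^jA_\varepsilon}J=T^jp_\varepsilon,\qquad \operatorname*{arg\,min}_{T^jB_\varepsilon}J=T^jq_\varepsilon. \tag{17}$$

Indeed, $J=W<1$ at the stated point. At any other point of the line, $J$ is either $E\ge1$, or a convex combination of $E$ and a strictly larger value of $W$.

Since $J=W$ near these minimizers,

$$g(T^jp_\varepsilon)=R^j\nabla P(p_\varepsilon),\qquad g(T^jq_\varepsilon)=R^jG_\varepsilon. \tag{18}$$

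### D. The Iterates

*Proof of Theorem 3:* Property 1 has been established. Put $\varepsilon_{j+1}=\varphi(\varepsilon_j)$, so that $\varepsilon_j$ decreases to zero. It will be shown by induction that

$$u_{2j}\in T^jA_{\varepsilon_j},\qquad d_{2j}=R^ja_{\varepsilon_j}. \tag{19}$$

This holds for $j=0$, because $g_0=u_0-c=-a_{\varepsilon_0}/\|a_{\varepsilon_0}\|^2$.

If (19) holds for $j$, the search line is $T^jA_{\varepsilon_j}$. Then (17), (18), (4), and (7) give

$$u_{2j+1}=T^jp_{\varepsilon_j},\qquad d_{2j+1}=R^jb_{\varepsilon_j}.$$

The next search line is therefore $T^jB_{\varepsilon_j}$. Now (17), (18), (4), and (13) give

$$u_{2j+2}=T^jq_{\varepsilon_j}\in T^{j+1}A_{\varepsilon_{j+1}},\qquad d_{2j+2}=R^{j+1}a_{\varepsilon_{j+1}}.$$

This completes the induction.

None of these gradients vanishes. The images under $T^{-j}$ of $u_{2j}$, $u_{2j+1}$, and $u_{2j+2}$ satisfy $x<-1$, $|x|<1$, and $x>1$, respectively. Since $a_{\varepsilon_j}$ and $b_{\varepsilon_j}$ have positive first components, all the step lengths are positive. This proves property 2.

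By (18),

$$\|g_{2j+1}\|=\sqrt{1+9\varepsilon_j^2}\to1,\qquad \|g_{2j+2}\|=\|G_{\varepsilon_j}\|\to0,$$

which is property 3. Finally, $T^6$ is the identity, so $u_{12j+1}=p_{\varepsilon_{6j}}\to0$, whereas $g(0)=\nabla P(0)=(0,1)$. ∎

## V. An Optimal Control Example

The same failure occurs within the class of control problems treated in [1]. With $J$ given by (16), consider the following problem for a scalar control $u\in L^2[0,1]$:

$$\text{minimize}\quad J(x_1(1),x_2(1))$$

$$\text{subject to}\quad \dot x_1=\sqrt2\,u\cos2\pi t,\qquad \dot x_2=\sqrt2\,u\sin2\pi t,\qquad x_1(0)=x_2(0)=0.$$

Let $\Lambda u$ denote the terminal state. The functions $\sqrt2\cos2\pi t$ and $\sqrt2\sin2\pi t$ are orthonormal, so the adjoint $\Lambda^*$ is an isometry and $\Lambda\Lambda^*=I$. The cost $J(\Lambda u)$ satisfies assumptions 1–3 and has gradient $\Lambda^*g(\Lambda u)$.

Started at $\Lambda^*u_0$, the method therefore generates the controls $\Lambda^*u_k$, where $u_k$ are the iterates of Theorem 3. The zero control is a cluster point of this sequence. Its gradient trajectory is $\sqrt2\sin2\pi t$, which has norm one.

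## VI. Conclusion

Of the two conclusions of [1, Theorem 3], convergence of the objective values is correct. The assertion about gradients fails even for a smooth function of two variables with compact level sets. Under the stated assumptions, the lower limit in Zoutendijk's theorem cannot be replaced by a limit, and a cluster point need not be stationary. Theorem 2 restores the full conclusion in several cases, including the strongly convex one to which [1] applies it.

The counterexample concerns the algorithm as defined in [1], with global minimization on each line and no restarts. Nothing is claimed about variants that stop at the first local minimizer, restart periodically, or feed a rescaled direction back into (3).
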